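# Sensors of Fixed Radius in $L^p(K)$ System Identification with RBF Neural Networks: the Exact Radii for Odd-Dimensional Balls

Claude

*Autonomous unpublished manuscript*

**Abstract** The RBF operator networks of Nan and Long read an input $u\in L^p(K)$ through its averages over balls centered in $K$, and the radius of the balls depends on the required accuracy. We ask whether the radius can be fixed in advance. When $K$ is the unit ball of an odd-dimensional space, it is proved that the averages of one radius $h$ determine every integrable input, and the networks remain universal, if and only if $1/h$ is an integer. For every other $h$ there is a linear system of rank one on which no such network does better than the zero operator. The proof reduces uniqueness to a multipoint Padé problem, which is settled by the Lindemann–Weierstrass theorem and a 2-adic computation. It is also proved that on any convex body of dimension at least two, any two distinct radii not exceeding the circumradius suffice.

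**Keywords** RBF neural networks; system identification; ball averages; Pompeiu problem; Hankel determinants.

**MR Subject Classification** 41A65; 44A35; 41A21; 92B20

## 1. Introduction

A network that identifies a system sees the input only through finitely many measurements. Which measurements are enough for approximation to any accuracy? For continuous inputs, Chen and Chen [1] used point values. For inputs in $L^p(K)$, with $K\subset\mathbb R^n$ compact, Jiang [2] and Nan and Long [3] used the averages
$$u_h(x)=\frac1{|\mathbb B(x,h)|}\int_{\mathbb B(x,h)\cap K}u(t)\,dt,\qquad x\in K,$$
where $\mathbb B(x,h)$ is the closed ball with center $x$ and radius $h$. Their arguments rest on the convergence $u_h\to u$, so $h$ shrinks as the accuracy increases.

Call a set $H$ of radii *determining* for $K$ if the only $u\in L^1(K)$ with $u_h=0$ on $K$ for all $h\in H$ is $u=0$. This is a uniqueness question of Pompeiu type. For balls contained in the domain of $u$, one radius never suffices, and two radii fail when their ratio is a quotient of positive zeros of $J_{n/2}$; see Zalcman [5], Brown, Schreiber and Taylor [6], Berenstein and Gay [7] and Volchkov [8]. Support theorems for one radius, with data from outside a convex set, are given in [8, 9]. Here the balls may cross $\partial K$ but their centers stay in $K$, and we know of no published result that decides this case.

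In this paper we show that, for the unit ball in odd dimension, a single radius is determining exactly when it is one of $1,\frac12,\frac13,\dots$. Thus uniqueness holds on a countable set of radii, whereas in the classical two-radius theorem it is failure that is confined to a countable set of ratios. We also prove a two-radius theorem with no exceptional ratios, for convex bodies in dimension $n\ge2$ and radii up to the circumradius. In both settings, Theorem 3.3 of [3] holds with radii that are independent of the accuracy, the inputs and the system. The case of one radius on an even-dimensional ball is not treated.

The uniqueness proof for one radius is arithmetic. It uses reverse Bessel polynomials, which also appear in Willerton's Hankel determinants for the magnitude of odd-dimensional balls [11], and a known property of Hankel matrices supported on powers of two (see Bacher [12]). For two radii we use analytic wave front sets, as Quinto [10] did for spherical means.

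Section 2 collects the lemmas. Section 3 contains the two uniqueness theorems and their consequence for networks.

## 2. Lemmas

**Lemma 2.1** ([3, Theorem 3.2]) *Let $K\subset\mathbb R^n$ and $V\subset L^p(K)$ be compact, $1\le p<\infty$. Suppose that $g(\|x\|)\in L^p_{\rm loc}(\mathbb R^n)$ and that $g$ is not almost everywhere equal to an even polynomial. For each $\varepsilon>0$ there are finitely many $\eta_i>0$, $b_i\in\mathbb R^n$ and continuous functionals $c_i$ on $V$ such that $\|f-\sum_ic_i(f)g(\eta_i\|\cdot-b_i\|)\|_{L^p(K)}<\varepsilon$ for all $f\in V$.*

**Lemma 2.2** ([4]) *If $g\in C[0,\infty)$ is not an even polynomial, then the functions $g(\lambda\|x-a\|)$, $\lambda>0$, $a\in\mathbb R^M$, span a dense subspace of $C(Q)$ for every compact $Q\subset\mathbb R^M$.*

**Lemma 2.3** (Lindemann–Weierstrass, [13, Theorem 1.4]) *The exponentials of distinct algebraic numbers are linearly independent over the field $\overline{\mathbb Q}$ of algebraic numbers.*

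We recall some facts on the modified Bessel functions $\mathrm I_\nu,\mathrm K_\nu$ from [14]. For $k\in\mathbb Z$ write
$$B_k(z)=\sqrt{2/\pi}\,z^{k+1/2}\mathrm K_{k+1/2}(z)=e^{-z}\theta_k(z),\qquad A_k(z)=e^z\theta_k(-z).$$
Then $\theta_{-1}=1/z$, $\theta_0=1$, and
$$\theta_{k+1}=(2k+1)\theta_k+z^2\theta_{k-1},\qquad A_k'=-zA_{k-1},\qquad B_k'=-zB_{k-1}.\tag{1}$$
Hence $\theta_k\in\mathbb Z[z,1/z]$. For $k\ge0$, $\theta_k$ is a monic polynomial of degree $k$ with positive coefficients and odd constant term. Its zeros have negative real parts [14, §15.7]. Also for $k\ge0$,
$$E_k(z):=\frac{A_k(z)-B_k(z)}{z^{2k+1}}=(-1)^k\sqrt{2\pi}\,z^{-k-1/2}\,\mathrm I_{k+1/2}(z)\tag{2}$$
is an even entire function whose nonzero Taylor coefficients have one sign.

Fix $m\ge0$ and put
$$A=A_m,\qquad B=B_m,\qquad y=AB,\qquad S_k=\frac{A^k-B^k}{A-B}=\sum_{i=0}^{k-1}A^iB^{k-1-i}.$$
The functions $y$ and $S_k$ are even, and we also regard even functions of $z$ as functions of $s=z^2$. Let $z_1,\dots,z_m$ be the zeros of $\theta_m$, let $z_0=0$, and put $s_k=z_k^2$. Then $y=\prod_{k=1}^m(s_k-s)$.

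The expression $A'B-AB'$ is a polynomial with leading term $2(-1)^mz^{2m}$. By (2) it is $O(z^{2m})$ at the origin. Therefore
$$A'B-AB'=2(-1)^mz^{2m}.\tag{3}$$

Extend the 2-adic valuation to $\overline{\mathbb Q}$ and let $\mathcal O$ be its valuation ring. A *unit* means a unit of $\mathcal O$. The powers of two include $1$. In Lemmas 2.4–2.7 we assume $m\ge1$.

**Lemma 2.4** *At most one of $z_1,\dots,z_m$ is real. For $1\le k\le m$ and $i$ a power of two, $z_k$ and $\theta_{m-i}(\pm z_k)$ are units. For $0\le k<l\le m$, $s_k-s_l$ is a unit.*

**Proof** Real zeros of $\theta_m$ are negative. On the negative axis $A>0$, and $B/A$ is strictly monotone by (3). This proves the first assertion.

Let $k\ge1$. Since $\theta_m$ is monic over $\mathbb Z$ with odd constant term, $z_k$ is a unit. In the residue field, which has characteristic two, let $\zeta$ be the class of $z_k^2$ and $w_i$ the class of $z_k^{2i}\theta_{m-i}(z_k)$. By (1),
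$$w_0=0,\qquad w_{i+1}=w_i+\zeta w_{i-1}.$$
Thus $w_i=w_1(\alpha^i+\beta^i)$, where $\alpha,\beta$ are the roots of $X^2+X+\zeta$, so that $\alpha+\beta=1$. Since $w_m=\zeta^m\ne0$, we have $w_1\neq0$. When $i$ is a power of two, $w_i=w_1(\alpha+\beta)^i=w_1\ne0$. As $z_k$ and $-z_k$ have the same residue, $\theta_{m-i}(\pm z_k)$ are units.

In particular, $\theta_m'(z_k)=-z_k\theta_{m-1}(z_k)$ is a unit. So $z_0,\dots,z_m$ have distinct residues. Squaring is injective in characteristic two, so the same holds for $s_0,\dots,s_m$. □

It follows that $A$ and $B$ have no common zero.

Call a series $\sum_{i\ge0}c_i\tau^i$ *dyadic* if $c_0\ne0$, $2c_0\in\mathcal O$, and, for $i\ge1$, $c_i$ lies in $\mathcal O$ and is a unit exactly when $i$ is a power of two. The next lemma is essentially known (compare [12]); we include its proof.

**Lemma 2.5** *For a dyadic series, $e\in\{1,2\}$ and $N\ge0$, the determinant $\det(c_{a+b+e})_{0\le a,b<N}$ is a unit.*

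**Proof** It suffices to show that exactly one permutation $\pi$ of $\{0,\dots,N-1\}$ makes every $a+\pi(a)+e$ a power of two. This is clear for $N=0$.

For $N\ge1$, let $q$ be the least power of two with $q\ge N-1+e$. Then $q\le2N-2+e<2q$, so $N'=q-e-N+1$ lies in $[0,N-1]$. Let $N'\le a<N$ and $b=q-e-a$; then $N'\le b<N$. One of $a+e$ and $b+e$ exceeds $q/2$. In the corresponding row or column, $q$ is the only available power of two, which forces $\pi(a)=b$. What remains is the same problem for $N'$, and induction finishes the proof. □

**Lemma 2.6** *Let $j\ge1$ and $F(s)=S_{j+1}/S_j$. Then $F$ is holomorphic at $s_0,\dots,s_m$. There are nonzero rational numbers $\gamma_k$ and dyadic series $\phi_k(\tau)=\sum_ic_{k,i}\tau^i$ such that*
$$F(4\tau)=\gamma_0\phi_0(\tau),\qquad F(s_k+4\tau)=e^{z_k}\gamma_k\phi_k(\tau)+O(\tau^j)\quad(1\le k\le m).$$

**Proof** Let $k\ge1$, and use the branch $z=\sqrt s$ near $z_k$. At $z_k$ we have $B=0$ and $S_j=A^{j-1}\ne0$. Moreover $F=A+B^j/S_j$. By (1), $dA_l/ds=-A_{l-1}/2$ for every $l$. So the expansion of $A$ at $s=s_k+4\tau$ is
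$$2e^{z_k}\sum_{i\ge0}\frac{(-2)^i}{2\cdot i!}\,\theta_{m-i}(-z_k)\,\tau^i .$$
The 2-adic valuation of $2^i/i!$ is the number of ones in the binary expansion of $i$. By Lemma 2.4 the series is dyadic.

Near $z=0$ write $A=\sqrt y\,e^\varphi$ and $B=\sqrt y\,e^{-\varphi}$, with $\varphi(0)=0$. Then
$$F=\sqrt y\;\frac{\sinh((j+1)\varphi)}{\sinh(j\varphi)} .$$
By (3), $d\varphi/dz=(-1)^mz^{2m}/y\in z^2\mathcal O[[z^2]]$. Integration introduces only odd denominators, so $\varphi\in z^3\mathcal O[[z^2]]$. With $s=4\tau$ this gives $\varphi^2\in64\tau\mathcal O[[\tau]]$. The valuation of $(2i+1)!$ is at most $2i$. Hence $\sinh(a\varphi)/(a\varphi)\in1+16\tau\mathcal O[[\tau]]$ for every positive integer $a$.

At $s=0$, both $y=\theta_m(0)^2$ and $dy/ds=-\theta_m(0)\theta_{m-1}(0)$ are odd integers. Write $\sqrt{y(4\tau)/y(0)}=1+2\psi(\tau)$. Then
$$\psi+\psi^2=\tfrac14\big(y(4\tau)/y(0)-1\big)\in\tau+2\tau\mathcal O[[\tau]].$$
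Solving for the coefficients in turn gives $\psi\in\tau\mathcal O[[\tau]]$ and $\psi\equiv\tau+\tau^2+\tau^4+\tau^8+\cdots\pmod 2$. Thus, with $\gamma_0=2\theta_m(0)(j+1)/j$, the series $F(4\tau)/\gamma_0$ lies in $(\frac12+\psi)(1+16\tau\mathcal O[[\tau]])$ and is dyadic. □

The next lemma is the main step.

**Lemma 2.7** *Let $j\ge1$ and $\kappa\ge0$ be integers. Put $\Pi(s)=s^\kappa y(s)^j$ and $d=\kappa+jm$, and let*
$$N=\lfloor\kappa/2\rfloor\qquad\text{or}\qquad N=\lfloor\kappa/2\rfloor+\lfloor jm/2\rfloor.$$
*Suppose that $P(s)$ and $Q(s)$ are polynomials with $\deg P<N$ and $\deg Q<d-N$, and that $(S_{j+1}P-S_jQ)/\Pi$ is entire. Then $P=Q=0$.*

**Proof** For a polynomial $p$ put
$$L(p)=\sum_{k=0}^m\operatorname*{res}_{s=s_k}\frac{pF}{\Pi}.$$
Let $0\le a<N$. The function $s^a(FP-Q)/\Pi$ is holomorphic at every $s_k$. The residues of $s^aQ/\Pi$ add up to zero, because $\deg(s^aQ)\le d-2$. Hence $L(s^aP)=0$. It is therefore enough to prove that
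$$\mathcal H=\det\big(L(s^{a+b})\big)_{0\le a,b<N}\neq0 .$$
Indeed, then $P=0$, so $\Pi$ divides $Q$, and $Q=0$.

*Expansion of $\mathcal H$.* Put $d_0=\kappa$ and $d_k=j$ for $k\ge1$. Let $\Delta$ denote the Vandermonde determinant. Heine's formula gives $\mathcal H=L^{\otimes N}(\Delta^2)/N!$. Split each copy of $L$ into its $m+1$ residues. By Lemma 2.6,
$$\mathcal H=\sum_{\nu_0+\dots+\nu_m=N}C_\nu\,e^{\nu_1z_1+\dots+\nu_mz_m},\qquad C_\nu\in\overline{\mathbb Q},\tag{4}$$
where $\nu_k$ counts the variables whose residue is taken at $s_k$.

Write these variables as $s_k+4\tau_{k,a}$, $0\le a<\nu_k$, and call them the $k$th group. Consider the factors of $\Delta^2$ that join different groups, and for each variable of the $k$th group the factors $(s-s_l)^{-d_l}$, $l\ne k$, of $1/\Pi$. Since the $s_k-s_l$ are units, the product of all these factors is a nonzero constant times a series $\Psi$ with the following properties. It is a power series in the quantities $4\tau_{k,a}$ with coefficients in $\mathcal O$, its constant term is $1$, and it is symmetric within each group.

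Define a linear functional by
$$\Lambda\Big(\prod_{k,a}\tau_{k,a}^{\,i_{k,a}}\Big)=\prod_{k,a}c_{k,\,d_k-1-i_{k,a}},$$
where coefficients with negative index are zero. We use the same letter for its factor on a single group. Up to a nonzero constant, $C_\nu$ equals $\Lambda\big(\Psi\prod_k\Delta(\tau_k)^2/\nu_k!\big)$. By symmetry within each group, this is
$$\Lambda\Big(\Psi\prod_kD_k\Big),\qquad D_k=\Delta(\tau_k)\prod_a\tau_{k,a}^{\,a}.\tag{5}$$
The polynomial $D_k$ has integer coefficients, is homogeneous of degree $\nu_k(\nu_k-1)$, and has degree at most $2\nu_k-2$ in each variable. Moreover
$$\Lambda(D_k)=\det(c_{k,\,d_k-1-a-b})_{0\le a,b<\nu_k}.\tag{6}$$
If $\nu_k>d_k$, every monomial of $D_k$ has an exponent at least $d_k$, so $C_\nu=0$.

*Nonzero coefficients.* We claim that
$$C_\nu\ne0\quad\text{if }\ \nu_k\in\{0,\lfloor d_k/2\rfloor,d_k\}\ \text{ for all }k.\tag{7}$$
Empty groups play no role. Consider a group with $\nu_k=d_k$. Its total degree in $D_k$ is already the largest that $\Lambda$ does not annihilate, so its variables may be set to zero in $\Psi$. By (6) the group contributes the factor $\pm c_{k,0}^{d_k}\ne0$. Remove all such groups.

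In each remaining group $\nu_k=\lfloor d_k/2\rfloor$. Reversing the rows and columns in (6) gives the determinant of Lemma 2.5 with $e=d_k+1-2\nu_k\in\{1,2\}$. So the constant term of $\Psi$ contributes a unit to (5).

Now take a nonconstant monomial of $\Psi$. A variable that does not occur in it has exponent at most $2\nu_k-2\le d_k-2$ in (5), and so produces a coefficient in $\mathcal O$. A variable that does occur produces a coefficient in $\frac12\mathcal O$ and carries a factor $4$. The monomial therefore contributes an element of $2\mathcal O$. Only finitely many monomials contribute, so the sum is a unit. This proves (7).

*An exponent that occurs once.* By Lemma 2.3, it remains to find $\nu$ as in (7) whose exponent in (4) is shared by no other $\nu'$ with $0\le\nu'_k\le d_k$ and $\sum\nu'_k=N$. Take $\nu_0=\lfloor\kappa/2\rfloor$.

For the first value of $N$, take $\nu_k=0$ for $k\ge1$. The exponent is $0$, and every other exponent has negative real part.

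For the second value of $N$, take, for $k\ge1$,
$$\nu_k=j\ \text{ if }\operatorname{Im}z_k>0,\qquad \nu_k=0\ \text{ if }\operatorname{Im}z_k<0,\qquad \nu_k=\lfloor j/2\rfloor\ \text{ if }z_k\text{ is real}.$$
By Lemma 2.4 there is one real zero when $m$ is odd and none when $m$ is even. Hence $\sum\nu_k=N$. The imaginary part of the exponent is as large as possible, so any $\nu'$ with the same exponent agrees with $\nu$ at the nonreal zeros. The real part then fixes the entry at the real zero, and the total fixes $\nu'_0$. Thus $\mathcal H\ne0$. □

The last two lemmas concern the analytic wave front set $WF_A$, a closed set that is conic in its second variable. Let $\mathcal P$ be the class of distributions whose Fourier transforms are functions of polynomial growth. For $f\in\mathcal P$ put
$$\mathcal T_\lambda f(x,\xi)=\int e^{ix\cdot\eta-|\eta-\lambda\xi|^2/(2\lambda)}\hat f(\eta)\,d\eta .$$
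For $\xi_0\neq0$, we have $(x_0,\xi_0)\notin WF_A(f)$ exactly when, for some $c>0$, $\mathcal T_\lambda f=O(e^{-c\lambda})$ uniformly near $(x_0,\xi_0)$ as $\lambda\to\infty$ (see [16, §1.2]).

**Lemma 2.8** ([15, Theorem 8.5.6]) *If $x\in\operatorname{supp}f\subset\{t:(t-x)\cdot\xi\le0\}$ and $\xi\ne0$, then $(x,\xi)\in WF_A(f)$.*

A *symbol of shift $t\in\mathbb R$* is a function $\sigma(r)=e^{-itr}\sigma_0(r)$, where $\sigma_0$ is holomorphic and of polynomial growth for $|\arg r|<\pi/4$, $|r|>r_0$. We cut it off smoothly for small $r$ and write $\sigma(D)$ for the Fourier multiplier $\sigma(|\eta|)$. A different cutoff changes $\sigma(D)f$ only by an entire function. The next lemma is a standard propagation property, proved here in the form we need.

**Lemma 2.9** *Let $f\in\mathcal P$, let $|\xi_0|=1$, and let $\sigma$ be a symbol of shift $t$. If $(x_0-t\xi_0,\xi_0)\notin WF_A(f)$, then $(x_0,\xi_0)\notin WF_A(\sigma(D)f)$. If $1/\sigma$ is a symbol of shift $-t$, the converse also holds.*

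**Proof** Splitting the Gaussian into two equal factors gives
$$\mathcal T_\lambda(\sigma(D)f)(x,\xi)=(2\pi)^{-n}\int k(w)\,\mathcal T_{2\lambda}f(x-w,\xi/2)\,dw,$$
where
$$k(w)=\int e^{iw\cdot\eta-|\eta-\lambda\xi|^2/(4\lambda)}\sigma(|\eta|)\,d\eta .$$
Let $(x,\xi)$ be near $(x_0,\xi_0)$. For some $M$, the function $\mathcal T_{2\lambda}f(\cdot,\xi/2)$ is uniformly $O(\lambda^M)$, and integration by parts gives $|k(w)|\le C\lambda^M(1+|w|)^{-2n-2}$. For small $\delta>0$, the region $|w-t\xi_0|<\delta$ contributes an exponentially small amount, by hypothesis.

Suppose $|w-t\xi_0|\ge\delta$, and put $e=(w-t\xi_0)/|w-t\xi_0|$. Choose a smooth function $0\le\beta\le1$, equal to $1$ near $\xi_0$ and supported so close to $\xi_0$ that $e\cdot(w-t\omega/|\omega|)\ge\delta/2$ for $\omega\in\operatorname{supp}\beta$. Move the contour to $\eta=\lambda(\omega+i\epsilon\beta(\omega)e)$, $\omega\in\mathbb R^n$. The real part of the exponent, including the term $-it\sqrt{\eta\cdot\eta}$ from $\sigma$, is at most
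$$-\lambda\Big(\frac{\epsilon\delta\beta}2+\frac{|\omega-\xi|^2}4-C\epsilon^2\beta^2\Big).$$
For small fixed $\epsilon$ this gives $k(w)=O(e^{-c\lambda})$, uniformly in these $w$ and in $\xi$ near $\xi_0$. The geometric mean of the two bounds for $k$ is integrable in $w$ and exponentially small. This proves the first assertion. The converse follows by applying it to $1/\sigma$. □

## 3. Main results and proofs

**Theorem 3.1** *Suppose that $n$ is odd, $K=\mathbb B(0,R)\subset\mathbb R^n$ and $h>0$. Then $\{h\}$ is determining for $K$ if and only if $R/h$ is an integer. If $R/h$ is not an integer, the smooth functions $u$ supported in the interior of $K$ with $u_h=0$ on $K$ form an infinite-dimensional space.*

**Proof** Write $n=2m+1$ and rescale so that $h=1$. Extend $u$ by zero, let $\chi$ be the indicator function of the unit ball, and put $v=\chi*u$. We use the transform $\tilde f(\zeta)=\int f(x)e^{x\cdot\zeta}dx$ and write $z^2=\zeta\cdot\zeta$. By (2), $\tilde\chi=cE_m(z)$ with $c\ne0$.

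*Step 1: $R$ is not an integer.* Let $J-1<R<J$ with $J\in\mathbb N$. Take a real smooth $f$ supported in $\mathbb B(0,\epsilon)$, where $0<\epsilon<\min(R-J+1,J-R)$. Let $w(t,x)$ solve the wave equation with initial data $(f,0)$. For a polynomial $p$, the transform of $2p(\partial_t)w(t,\cdot)$ is
$$\big(p(z)e^{tz}+p(-z)e^{-tz}\big)\tilde f.\tag{8}$$
By Huygens' principle, for $t\ge0$ this function is supported where $\big||x|-t\big|\le\epsilon$.

Define $u$ by $\tilde u=z^{2m+2}S_J\tilde f$. This is a sum of terms (8) with $0\le t\le J-1$. So $u$ is real, smooth and supported in the interior of $K$. On the other hand,
$$\tilde v=c\,z\,(A^J-B^J)\tilde f$$
is a single term (8) with $t=J$. Hence $v=0$ on $K$. The map $f\mapsto u$ is injective, which proves the last assertion of the theorem.

From now on let $R=j\in\mathbb N$, $u\in L^1(K)$ and $v=0$ on $K$. We must show that $u=0$.

If $n=1$, a primitive of $u$ is 2-periodic on $[-j-1,j+1]$. It is constant on each of $[-j-1,-j]$ and $[j,j+1]$, and modulo 2 these intervals cover a period. So $u=0$. We may therefore assume $m\ge1$.

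*Step 2: separation of variables.* Fix a spherical harmonic $Y$ of degree $\ell$ and put $\mu=m+\ell$. Let $u_0(\rho)=\int_{S^{n-1}}u(\rho\omega)Y(\omega)\,d\omega$, and define $v_0$ in the same way. The function $v_0$ is continuous and supported in $[j,j+1]$.

By the Funk–Hecke formula, $\int\tilde u(z\omega)Y(\omega)\,d\omega$ is a nonzero constant times $z^\ell U(z)$, where
$$U(z)=\int_0^ju_0(\rho)\rho^{2m+\ell}E_{\mu-1}(z\rho)\,d\rho .$$
It suffices to prove that $U=0$ for every $Y$. The same formula applied to $v$ gives
$$cE_m(z)U(z)=\int_j^{j+1}v_0(\rho)\rho^{2m+\ell}E_{\mu-1}(z\rho)\,d\rho.\tag{9}$$

Put $\kappa=\max(\ell-1,0)$ and $N_0=\lfloor\kappa/2\rfloor$. Note that $2\kappa-\ell\le2N_0$. Define entire functions
$$W(z)=z^{2\kappa}U(z),\qquad G(z)=c^{-1}z^{2\kappa-2\ell+2}\int_j^{j+1}v_0(\rho)\rho^{1-\ell}B_{\mu-1}(z\rho)\,d\rho .$$
By (2), equation (9) becomes
$$(A-B)W=G(-z)-G(z).\tag{10}$$

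*Step 3: two polynomials.* Set
$$P=B^jW-S_jG,\qquad Q=B^{j+1}W-S_{j+1}G .$$
The functions $W$ and $S_k$ are even, and $z\mapsto-z$ exchanges $A$ and $B$. So (10) shows that $P$ and $Q$ are even.

For $\operatorname{Re}z\ge0$, the functions $W$, $G$, $B^k$ and $S_k$ are bounded, up to polynomial factors, by $|e^{jz}|$, $|e^{-jz}|$, $|e^{-kz}|$ and $|e^{(k-1)z}|$, respectively. Hence $P$ and $Q$ have polynomial growth in this half-plane, and by evenness in the whole plane. By Liouville's theorem they are polynomials in $s=z^2$. Since $S_{j+1}-BS_j=A^j$,
$$S_{j+1}P-S_jQ=(AB)^jW=s^\kappa y^j\,U.\tag{11}$$

*Step 4: their degrees.* Let $z\to+\infty$ along the real axis. For $0\le\rho<j$, the ratio $E_{\mu-1}(z\rho)/E_{\mu-1}(zj)$ lies in $[0,1]$ and tends to zero. The function $u_0\rho^{2m}$ is integrable, so dominated convergence gives $U=o(z^{-\mu}e^{jz})$. The term $S_jG$ is exponentially small. Therefore
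$$P=o\big(z^{2N_0+(j-1)m}\big).\tag{12}$$

To estimate $Q$, we first show that, as $t\downarrow0$,
$$v_0(j+t)=o(t^a),\qquad\text{where }a=0\text{ if }j=1,\quad a=m\text{ if }j\ge2.\tag{13}$$
For $j=1$ this is continuity. For $j\ge2$, the Funk–Hecke formula gives, for $r>3/2$,
$$v_0(r)=\int_{1/2}^ju_0(\rho)\rho^{2m}\,\Phi\Big(\frac{r^2+\rho^2-1}{2r\rho}\Big)d\rho,\qquad \Phi(\gamma)=\int_{[\gamma,\infty)\cap[-1,1]}p_\ell(t)(1-t^2)^{m-1}dt,$$
where $p_\ell$ is a polynomial. The function $\Phi$ is of class $C^{m-1}$. Its $m$th derivative is bounded, and is continuous away from $\pm1$. For fixed $r$, the argument of $\Phi$ equals $\pm1$ for only finitely many $\rho$. By dominated convergence, $v_0\in C^m(3/2,\infty)$. Since $v_0=0$ on $(3/2,j]$, (13) follows.

From (13) and the definition of $G$ we get $G=o(z^{2\kappa-\ell+m-a}e^{-jz})$. The term $B^{j+1}W$ is exponentially small, and $S_{j+1}=O(z^{jm}e^{jz})$. Therefore
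$$Q=o\big(z^{2N_0+(j+1)m-a}\big).\tag{14}$$

Let $d=\kappa+jm$, and measure degrees in $s$. If $j=1$, take $N=N_0$. Then (12) and (14) give
$$\deg P<N,\qquad \deg Q<N_0+m\le d-N.$$
If $j\ge2$, take $N=N_0+\lfloor jm/2\rfloor$. Then
$$\deg P<N_0+\frac{(j-1)m}2\le N,\qquad \deg Q<N_0+\frac{jm}2\le d-N.$$
In both cases, (11) and Lemma 2.7 give $P=Q=0$, and hence $U=0$. □

Some regularity of $u$ is necessary. Taking $f=\delta$ and $J=j$ in Step 1 gives a nonzero distribution supported in $\mathbb B(0,j-1)$ whose convolution with $\chi$ vanishes for $|x|<j$.

A convex body is a compact convex set with nonempty interior. Its circumradius is the least radius of a ball containing it.

**Theorem 3.2** *Suppose that $n\ge2$ and that $K\subset\mathbb R^n$ is a convex body with circumradius $R$. If $0<h_1<h_2\le R$, then $\{h_1,h_2\}$ is determining for $K$.*

**Proof** Suppose that $u\ne0$ and $u_{h_1}=u_{h_2}=0$ on $K$. If $K\subset\mathbb B(x,h_2)$ for every $x\in\operatorname{supp}u$, then $K$ lies in the intersection of two different balls of radius $h_2$. This gives $R<h_2$, which is false. So there is an interior point $x'$ of $K$ such that a farthest point $x$ of $\operatorname{supp}u$ from $x'$ satisfies $|x-x'|>h_2$.

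Put $\xi=(x-x')/|x-x'|$. Call $f$ *regular at $t$* if $(x-t\xi,\xi)\notin WF_A(f)$, and *singular at $t$* otherwise. The support of $u$ lies in the ball about $x'$ that passes through $x$. So $u$ is regular at every $t<0$, and by Lemma 2.8 it is singular at $0$.

In terms of Hankel functions, the Fourier transform of the indicator function of the unit ball is $a(r)(1-q(r))$, where $r=|\eta|$ and
$$a(r)=\tfrac12(2\pi/r)^{n/2}H^{(1)}_{n/2}(r),\qquad q(r)=-H^{(2)}_{n/2}(r)\big/H^{(1)}_{n/2}(r).$$
By Hankel's expansions [14, §7.2], $1/a$ is a symbol of shift $1$, and for $|\arg r|<\pi/4$,
$$q(r)=\epsilon\,e^{-2ir}\Big(1-\frac{i(n^2-1)}{4r}+O(|r|^{-2})\Big),\qquad\epsilon=i^{\,n-1}.\tag{15}$$

Let $h\in\{h_1,h_2\}$ and suppose that $x-(t+h)\xi\in\operatorname{int}K$. The convolution of $u$ with the indicator function of $\mathbb B(0,h)$ vanishes near this point. Applying Lemma 2.9 to $1/a(hr)$ and then to $q(hr)$, we obtain:
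$$(1-q(hD))u\ \text{ is regular at }t;\tag{16}$$
$$u\ \text{ is regular at }t\iff u\ \text{ is regular at }t+2h.\tag{17}$$

The point $x-h_2\xi$ is interior to $K$. By (17), $u$ is singular at $2h_2$, so $x-2h_2\xi\in K$. By convexity, $x-t\xi\in\operatorname{int}K$ for $0<t<2h_2$. Repeated use of (17) with $h=h_1$ shows that $u$ is singular at $2kh_1$ for every integer $k$ with $0\le kh_1\le h_2$.

Suppose that $h_2\ne2h_1$. Then there is an integer $k$ with $h_2<2kh_1<2h_2$. Indeed, $k=1$ works if $h_2<2h_1$, and otherwise the interval $(h_2,2h_2)$ is longer than $2h_1$. By (17) with $h=h_2$, $u$ is singular at $2kh_1-2h_2<0$. This is a contradiction.

Suppose that $h_2=2h_1$, and rescale so that $h_1=1$. By (16), $(1-q(D))u$ is regular at $0$ and at $2$. Hence
$$(1-q(D)^2)u=(1-q(D))u+q(D)(1-q(D))u$$
is regular at $0$. So is $(1-q(2D))u$, by (16) for $h_2$. Therefore $(q(D)^2-q(2D))u$ is regular at $0$. By (15),
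$$q(r)^2-q(2r)=e^{-4ir}\Big(\epsilon^2-\epsilon-\frac{i(n^2-1)}{4r}\Big(2\epsilon^2-\frac\epsilon2\Big)+O(|r|^{-2})\Big).$$
If $\epsilon\ne1$, the constant term in the bracket is nonzero. If $\epsilon=1$, the coefficient of $1/r$ is nonzero, because $n\ge2$. In either case the reciprocal is a symbol of shift $-4$. By Lemma 2.9, $u$ is regular at $4=2h_2$, which is again a contradiction. □

We now return to networks. Let $K_1\subset\mathbb R^n$ and $K_2\subset\mathbb R^{n_2}$ be compact sets of positive measure, and let $H$ be a set of radii. An *$H$-network* is a map of the form
$$\mathcal N(u)(t)=\sum_{i=1}^N\sum_{k=1}^{N_i}c_{ik}\,g_1(\lambda_{ik}\|u^M-a_{ik}\|)\,g_2(\eta_i\|t-b_i\|),\qquad t\in K_2,$$
where $u^M=(u_{r_1}(x_1),\dots,u_{r_M}(x_M))$ with $r_l\in H$ and $x_l\in K_1$. This is the architecture of [3, Theorem 3.3], with the sensor radii restricted to $H$.

**Theorem 3.3** *Let $1\le p_1,p_2<\infty$. Suppose that $g_1\in C[0,\infty)$, that $g_2(\|t\|)\in L^{p_2}_{\rm loc}(\mathbb R^{n_2})$, and that neither $g_1$ nor $g_2$ is almost everywhere equal to an even polynomial.*

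*1) Assume one of the following:*

- *$n$ is odd, $K_1$ is the unit ball, and $H=\{1/j\}$ for a positive integer $j$;*
- *$n\ge2$, $K_1$ is a convex body, and $H$ consists of two distinct radii not exceeding its circumradius.*

*Then for every compact $V\subset L^{p_1}(K_1)$, every continuous $T:V\to L^{p_2}(K_2)$ and every $\varepsilon>0$, there is an $H$-network $\mathcal N$ such that*
$$\|T(u)-\mathcal N(u)\|_{L^{p_2}(K_2)}<\varepsilon\qquad\text{for all }u\in V.$$

*2) Assume that $n$ is odd, $K_1$ is the unit ball, and $1/h$ is not an integer. Then there are a compact segment $V$ of smooth functions and a bounded linear operator $T:L^{p_1}(K_1)\to L^{p_2}(K_2)$ of rank one such that every $\{h\}$-network satisfies*
$$\sup_{u\in V}\|T(u)-\mathcal N(u)\|_{L^{p_2}(K_2)}\ \ge\ 1=\sup_{u\in V}\|T(u)\|_{L^{p_2}(K_2)}.$$
*The same bound holds for every map $\mathcal N$ that depends only on the values of $u_h$ on $K_1$.*

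**Proof** 1) Apply Lemma 2.1 to the compact set $T(V)$. It gives $\eta_i$, $b_i$ and continuous functionals $f_i=c_i\circ T$ on $V$ such that
$$\Big\|T(u)-\sum_{i=1}^Nf_i(u)\,g_2(\eta_i\|\cdot-b_i\|)\Big\|_{L^{p_2}(K_2)}<\frac\varepsilon2\qquad(u\in V).\tag{18}$$
Put $L=1+\sum_i\|g_2(\eta_i\|\cdot-b_i\|)\|_{L^{p_2}(K_2)}$.

The functionals $u\mapsto u_h(x)$, with $h\in H$ and $x\in K_1$, are continuous on $L^{p_1}(K_1)\subset L^1(K_1)$. By Theorem 3.1 or Theorem 3.2 they separate the points of $V$. The Stone–Weierstrass theorem gives a finite vector $u^M$ of these functionals and polynomials $\pi_i$ with $|f_i(u)-\pi_i(u^M)|<\varepsilon/(4L)$ on $V$. By Lemma 2.2, each $\pi_i$ can be approximated within $\varepsilon/(4L)$ on the compact set $\{u^M:u\in V\}$ by a sum $\sum_kc_{ik}g_1(\lambda_{ik}\|\cdot-a_{ik}\|)$. Substituting these sums in (18) proves 1).

2) By Theorem 3.1 there is a real smooth $u^*\ne0$, supported in $K_1$, with $u^*_h=0$ on $K_1$. Choose $e\in L^{p_2}(K_2)$ of norm one, and put
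$$V=\{\alpha u^*:|\alpha|\le1\},\qquad T(u)=\frac{\int_{K_1}uu^*}{\int_{K_1}(u^*)^2}\;e .$$
The inputs $u^*$ and $-u^*$ have the same averages, so $\mathcal N(u^*)=\mathcal N(-u^*)$. Their images under $T$ are $e$ and $-e$, at distance $2$. At least one of the two errors is therefore at least $1$. □
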